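# Complexity of Regularized Newton Methods with Incommensurable Update Factors for Nonconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case iteration complexity of the regularized Newton method of Kanzow and Steck, run with exact Hessians on nonconvex functions whose Hessian is bounded and Lipschitz continuous. The method solves one shifted linear system per iteration, halves the shift after a very good step, and multiplies it by $\sigma_2$ after a rejected one. For $\sigma_2\in[3,5]$, the number of iterations needed to reach gradient norm $\varepsilon$ depends on the arithmetic nature of $\log_2\sigma_2$. It is $\Theta(\varepsilon^{-2})$ for the original choice $\sigma_2=4$. It is $\Theta(\varepsilon^{-3/2}\log(1/\varepsilon))$ in every fixed dimension $n\ge2$ whenever $\log_2\sigma_2$ is irrational, for instance for $\sigma_2=3$ or $5$. Nearly optimal complexity therefore requires no subproblem solver, eigenvalue information or separate negative curvature step. For badly approximable $\log_2\sigma_2$, we also find the exact dependence on the dimension.

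## 1 Introduction

Consider the problem
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x),\tag{1}$$
where $f$ is twice continuously differentiable and possibly nonconvex. At an iterate $x_k$ with gradient $g_k$, a regularized Newton method obtains its trial step from
$$(B_k+\mu_kI)d_k=-g_k,\tag{2}$$
where $B_k$ is the Hessian or a symmetric approximation of it, and $\mu_k>0$. Kanzow and Steck [10] study a particularly simple scheme of this type. It multiplies $\mu_k$ by $\sigma_1<1$ after a very good step and by $\sigma_2>1$ after a rejected one. The matrix in (2) may be indefinite. In place of a definiteness check, the predicted reduction has to pass the *descent test*
$$\mathrm{pred}_k:=-g_k^{\mathsf T}d_k-\tfrac12d_k^{\mathsf T}B_kd_k>p\,\|g_k\|\|d_k\|,\tag{3}$$
where $p$ is a small constant, called $p_{\min}$ in [10].

The analysis in [10] establishes global convergence for arbitrary bounded matrices $B_k$. We ask whether the scheme gains anything, in the worst case, when $B_k$ is the true Hessian.

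The literature suggests that it does not. Ueda and Yamashita [15] proved that a related method reaches $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations, which is the order of steepest descent. The closest recent work is that of Rahbarnia, Monnet and Orban [14], who update the shift in the same manner and add a line search along directions of nonpositive curvature. Their bound contains a term of order $\varepsilon^{-2}$, which is attained with exact derivatives. Newton's method and conventional trust-region methods can be essentially as slow [5, 9].

For Lipschitz continuous Hessians, the optimal dimension-free order is $\varepsilon^{-3/2}$ [4]. The methods known to reach it, possibly up to a logarithm, use additional machinery. They solve cubic or trust-region subproblems [13, 8], use extreme eigenpairs or negative curvature steps [3, 7, 16], or apply a matrix square root [17].

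We show that the scheme of [10] needs none of this, provided that its two update factors are multiplicatively independent. Let $\sigma_1=1/2$, $\sigma_2\in[3,5]$ and $p\le10^{-3}$. This range contains the values $\sigma_1=1/2$, $\sigma_2=4$, $p=10^{-4}$ used in [10]. With $\theta:=\log_2\sigma_2$, our results are as follows.

- If $\theta$ is irrational, the worst-case complexity is $\Theta(\varepsilon^{-3/2}\log(1/\varepsilon))$ in each fixed dimension $n\ge2$. For $\sigma_2=3$ and $\sigma_2=5$, the constant is polynomial in $n$.
- If $\theta$ is rational with denominator $j$, the complexity is $\Theta(\varepsilon^{-2})$ for all $n>j$. For $\sigma_2=4$, this happens already in the plane.
- If $\theta$ is badly approximable, for example $\theta=\sqrt3$, the complexity is
$$\Theta\big(\min\{\varepsilon^{-2},\ (n+\log(1/\varepsilon))\,\varepsilon^{-3/2}\}\big),$$
uniformly in $n\ge2$ and small $\varepsilon$.

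To our knowledge, this is the first bound of order nearly $\varepsilon^{-3/2}$ on nonconvex problems for a method that only solves (2) and updates the shift by fixed factors. The upper bound also covers inexact and Hölder continuous Hessians. In it, $n$ can be replaced by the number of negative Hessian eigenvalues.

Some ingredients of the proof are familiar. Conditions like (3) bound the length of the path of iterates [1, 10]. The alternative between a long step and a shrinking gradient underlies [12, 7, 8]. Comparing $f$ with a quadratic until the iterates have moved a given distance is standard for restarted methods [11]. What is new is a potential function that controls the rejected steps when (2) is indefinite, and the role of Diophantine approximation.

Section 2 describes the method. Section 3 proves the upper bound, and Section 4 gives the matching examples. Section 5 contains some closing comments.

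**Notation.** Norms are Euclidean or spectral, and $t_+:=\max\{t,0\}$. We write $\langle t\rangle$ for the distance from $t$ to the nearest integer, and
$$\delta(m):=\min_{1\le j\le m}\langle j\theta\rangle .$$
Dirichlet's approximation theorem states that $\delta(m)\le1/(m+1)$. Functions of symmetric matrices are defined through the spectral decomposition.

## 2 Regularized Newton Methods

### 2.1 Mathematical Motivation

Whenever (2) has been solved, let $h_k$ be the gradient of the quadratic model at the trial point. Then
$$h_k=g_k+B_kd_k=-\mu_kd_k,\qquad (I+B_k/\mu_k)h_k=g_k,\tag{4}$$
and
$$2\mu_k\,\mathrm{pred}_k=\|h_k\|^2+g_k^{\mathsf T}h_k=h_k^{\mathsf T}(2I+B_k/\mu_k)h_k.\tag{5}$$
The descent test is therefore equivalent to
$$\|h_k\|^2+g_k^{\mathsf T}h_k>2p\|g_k\|\|h_k\|.\tag{6}$$

The following informal picture guides the analysis. By (3), a step of length about $\sqrt\varepsilon$ decreases $f$ by at least a multiple of $\varepsilon^{3/2}$. Only long runs of much shorter steps are thus a concern. Along such a run, $f$ is almost quadratic, and (4) shows that the gradient undergoes inverse iteration. Each accepted step multiplies its component for the eigenvalue $\lambda$ by $\mu_k/(\mu_k+\lambda)$.

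The steps can remain short only if frequent rejections keep $\mu_k$ large. A rejection has one of three causes. It may come from positive eigenvalues, but their components die out. It may come from large components for negative eigenvalues, but then a suitable weighted norm of the gradient grows. Finally, $-\mu_k$ may lie very close to an eigenvalue. Such a *resonance* can recur indefinitely if the shifts stay on a geometric grid, but it is rare if $\theta$ is irrational.

### 2.2 Basic Algorithm

The following is [10, Algorithm 2.1] with the parameter range used throughout this paper. We write $\mathrm{ared}_k:=f(x_k)-f(x_k+d_k)$.

**Algorithm 2.1 (Regularized Newton method).** Take $x_0\in\mathbb R^n$, $\mu_0>0$, $0<p\le10^{-3}$, $0<c_1<c_2<1$ and $\sigma_2\in[3,5]$. For $k=0,1,\ldots$:

**Step 1.** Stop if $\|g_k\|\le\varepsilon$.

**Step 2.** Select $B_k$ and try to solve (2). If there is no solution, if (3) fails, or if $\mathrm{ared}_k\le c_1\mathrm{pred}_k$, the iteration is *rejected*: put $x_{k+1}:=x_k$ and $\mu_{k+1}:=\sigma_2\mu_k$.

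**Step 3.** Otherwise the iteration is *accepted*: put $x_{k+1}:=x_k+d_k$. Put $\mu_{k+1}:=\mu_k/2$ if $\mathrm{ared}_k>c_2\mathrm{pred}_k$, and $\mu_{k+1}:=\mu_k$ if not.

## 3 General Complexity Analysis

We work under the following hypothesis. None of the quantities in it is known to the algorithm.

**Assumption 3.1 (Smoothness).**

(a) $\Delta:=f(x_0)-\inf f$ is finite, and $\|\nabla^2f(x)\|\le M$ for all $x$.

(b) The matrices $B_k$ are symmetric and $\|B_k\|\le M$. There is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\|B_k-\nabla^2f(x)\|\le\omega(\|x-x_k\|)$ for all $k$ and $x$.

(c) Every Hessian of $f$ has at most $\nu$ distinct negative eigenvalues, where $\nu\ge1$ is an integer.

One may always take $\nu=n$. For exact, $L$-Lipschitz continuous Hessians, one takes $\omega(t)=Lt$. Concavity gives $\omega(at)\le a\,\omega(t)$ for $a\ge1$, and Taylor's theorem gives
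$$\|\nabla f(x_k+d_k)-h_k\|\le\omega(\|d_k\|)\|d_k\|,\qquad|\mathrm{ared}_k-\mathrm{pred}_k|\le\tfrac12\omega(\|d_k\|)\|d_k\|^2.\tag{7}$$
Define
$$\bar\mu:=\max\Big\{\mu_0,\frac{10M}{1-c_2}\Big\},\qquad\Lambda:=\log\Big(2+\frac{\bar\mu}{\mu_0}+\frac{\bar\mu\Delta}{\varepsilon^2}\Big).$$
Throughout this section, $N$ is any index such that $\|g_k\|>\varepsilon$ for all $k\le N$.

**Lemma 3.2 (Basic estimates).**

*(a) Let $d_k$ solve (2). If (3) holds, then $\mathrm{pred}_k>p\mu_k\|d_k\|^2/2$. If (3) fails, then $\|h_k\|\le(1+2p)\|g_k\|$.*

*(b) We have $\mu_k\le\bar\mu$ for all $k$.*

*(c) If $S$ of the iterations $k<N$ are accepted, then*
$$\sum_{k<N}\|x_{k+1}-x_k\|\le\frac{\Delta}{c_1p\varepsilon},\qquad S\le\frac{(M+\bar\mu)\Delta}{c_1p\varepsilon^2},\qquad N\le2S+\log_2\frac{\bar\mu}{\mu_0}.$$

*Proof.* (a) If (3) holds, then $2\,\mathrm{pred}_k\ge\mu_k\|d_k\|^2-\|g_k\|\|d_k\|>\mu_k\|d_k\|^2-\mathrm{pred}_k/p$. The second claim follows from the failure of (6) and the Cauchy–Schwarz inequality.

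(b) Suppose that $\mu_k\ge2M/(1-c_2)$. Then (2) is solvable, $\mathrm{pred}_k\ge\frac34\mu_k\|d_k\|^2$, $\|g_k\|\le\frac32\mu_k\|d_k\|$, and $|\mathrm{ared}_k-\mathrm{pred}_k|\le M\|d_k\|^2$. Hence the iteration is accepted. Since $\sigma_2\le5$, the claim follows.

(c) An accepted step decreases $f$ by at least $c_1p\varepsilon\|d_k\|$ and has length at least $\varepsilon/(M+\bar\mu)$. Moreover, $\bar\mu\ge\mu_N\ge\mu_02^{-S}3^{N-S}$. ∎

This already gives the bound $O(\varepsilon^{-2})$. The improvement rests on a few scalar inequalities. Put
$$\tau(u):=\frac1{(1-u)^2}+\frac1{1-u}=\frac{2-u}{(1-u)^2},\qquad\psi(u):=\min\{\tau(u),2\},$$
with $\psi(1):=2$. Thus $\tau(u)$ is the contribution of the eigenvalue $-u\mu_k$ to the left side of (6). Note that $\psi\ge-\frac14$ everywhere, and $\psi=2$ on $[0,\frac32]$. We also define the weight
$$w(u):=\min\{10,\ 1+9(1-u)_+\}\in[1,10]$$
and the numbers $s:=\sigma_2/2\in[\frac32,\frac52]$ and $b:=3s-\frac52\in[2,5]$.

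**Lemma 3.3 (Scalar inequalities).** *We have $\psi(u)\ge2-3|u|$ for all real $u$. For all $u\ge0$ at which the expressions are defined,*
$$\psi(u/s)\ge\tfrac1{12}+\tfrac13(2-u),\tag{8}$$
$$\frac{w(2u)}{(1-2u)^2}\ge\tfrac13w(u)+\tau(2u)+\tfrac29(2-u),\tag{9}$$
$$\frac{w(u/s)}{(1-u/s)^2}\ge b\,w(u)-5b\,\psi(2u)+5(2-u).\tag{10}$$
*For $u<0$, these three inequalities hold after subtracting an absolute multiple of $|u|$ from the right side.*

*Proof.* On $(-\infty,0]$, the function $\psi=\tau$ is convex, with tangent $2+3u$ at zero. For $u\ge0$, the first claim follows from the two properties of $\psi$ noted above. These properties and $\psi\ge0$ on $[\frac32,2]$ also give $\psi(v)\ge\frac34-\frac v2$ for $v\ge0$. Taking $v=u/s\le2u/3$ proves (8).

For (9), put $v=2u$. The expression $w(v)/(1-v)^2-\tau(v)$ equals $8/(1-v)$ for $v<1$ and $1/(v-1)$ for $v>1$. We have to show that it is at least
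$$\tfrac19(7-v)+\tfrac32(2-v)_+.$$
This is clear for $v<1$. For $z:=v-1>0$, the claim reads
$$\tfrac19z(6-z)+\tfrac32z(1-z)_+\le1.$$
The left side is at most $\frac59+\frac38$ for $z\le1$, and at most $1$ for $z\ge1$.

For (10), put $a=s/(s-u)$, so that the left side is $a^2+9a_+$. There are three cases.

- Let $u\le1$. Then $a\ge1$, so the left side is at least $10$. Since $\psi(2u)\ge2(1-u)$, the right side is at most $10+(b-5)u\le10$.
- Let $1<u<s$. Then $a\ge\frac53$, so the left side exceeds $17$. The right side is at most $\frac94b+5<17$.
- Let $z:=u-s>0$. It suffices to show that $s^2/z^2+5z+5s-10\ge\frac94b$. By the inequality of arithmetic and geometric means, $s^2/z^2+5z\ge3(5s/2)^{2/3}$. The function $3(5s/2)^{2/3}+5s-10-\frac94b$ is concave in $s$. It exceeds $0.2$ at $s=\frac32$ and $1.4$ at $s=\frac52$, so it is positive in between.

The last assertion holds because both sides of (8)–(10) are Lipschitz continuous on $(-\infty,0]$, with absolute constants. ∎

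We now fix two constants. The first is a sufficiently small number $\eta\le(1-c_2)p/32$, depending only on $p$ and $c_2$. The symbol $O(\eta)$ always hides an absolute constant. The second is an integer $K\ge1/\eta$, which will be chosen in the proof of Theorem 3.8. No other constant in the lemmas below depends on $K$. We suppose that
$$\delta:=\delta(K\nu)>0,\qquad r>0,\qquad r\,\omega(r)\le\nu\delta\varepsilon.\tag{11}$$
Write $\beta:=\omega(r)$. Dirichlet's theorem gives $\beta r\le\varepsilon/K\le\eta\varepsilon$.

A *window* is a set of consecutive iterations $k_0,\ldots,k_1<N$ whose first and last members are accepted, and whose accepted steps have total length at most $r$. Fix a window and put
$$T:=k_1-k_0,\qquad A:=\nabla^2f(x_{k_0}),\qquad U_k:=-A/\mu_k.$$
Then $\|B_k-A\|\le\beta$ throughout the window. Our aim is to show that $T=O(\nu+\Lambda)$.

Let $i$ be an accepted iteration of the window. By (7) and (3),
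$$|\mathrm{ared}_i-\mathrm{pred}_i|\le\tfrac12\eta\varepsilon\|d_i\|<(1-c_2)\,\mathrm{pred}_i,$$
so that $\mu_{i+1}=\mu_i/2$. Moreover, (7) gives
$$\|g_{i+1}-h_i\|\le\beta\|d_i\|\le\eta\varepsilon,\qquad\|h_i\|\ge\varepsilon/2.\tag{12}$$
In particular, $\mu_i=\|h_i\|/\|d_i\|\ge\varepsilon/(2r)$. Hence every iteration $k$ of the window satisfies
$$\beta/\mu_k\le4\eta.\tag{13}$$
The standard inequality $\|g_{i+1}\|^2\le2M\Delta$ and Lemma 3.2 also give
$$\frac\varepsilon2\le\|h_i\|\le2\sqrt{2M\Delta},\qquad\frac{c_1p\varepsilon^2}{2\Delta}\le\mu_i\le\bar\mu.\tag{14}$$

An iteration $k$ of the window is called *low* if $\beta/\mu_k>\eta\delta$. It is called *resonant* if $U_k$ has an eigenvalue $u>0$ with $|\log_2u|<\delta/2$. It is *regular* if it is neither low nor resonant. Since $1-2^{-\delta/2}\ge\delta/4$, a regular iteration satisfies
$$\|(I-U_k)^{-1}\|\le4/\delta,\qquad\beta/\mu_k\le\eta\delta.\tag{15}$$
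The next lemma is the only place where the arithmetic of $\theta$ matters.

**Lemma 3.4 (Irregular iterations).** *At most $T/K+\nu+8\nu/\eta$ iterations of the window are not regular.*

*Proof.* Suppose that $k<k'\le k+K\nu$ are resonant because of the same eigenvalue of $A$. Then $|\log_2(\mu_{k'}/\mu_k)|<\delta$. This logarithm equals $j\theta-l$, where $j$ and $l$ count the rejected and accepted iterations among $k,\ldots,k'-1$. For $j=0$ this is impossible, since then $l\ge1$. For $j\ge1$ it contradicts the definition of $\delta$. Thus any $K\nu$ consecutive iterations contain at most $\nu$ resonant ones, and the window contains at most $T/K+\nu$.

The rejected iterations that follow an accepted iteration $i$ have the shifts $\mu_i/2,\ \sigma_2\mu_i/2,\ldots$. Since $\sigma_2\ge3$, we obtain
$$\sum_{k=k_0}^{k_1}\frac1{\mu_k}\le4\sum_{i\text{ accepted}}\frac{\|d_i\|}{\|h_i\|}\le\frac{8r}\varepsilon.$$
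Hence the number of low iterations is at most $8\beta r/(\eta\delta\varepsilon)\le8\nu/\eta$. ∎

For an accepted iteration $i$ and a scalar function $F$, define the average
$$E_i[F(u)]:=h_i^{\mathsf T}F(U_i)h_i/\|h_i\|^2.$$
Since $\mathrm{pred}_i>0$, relations (5) and (13) imply
$$E_i[2-u]\ge-4\eta.\tag{16}$$
We measure the influence of the positive eigenvalues of $A$ by
$$\pi_i:=E_i[(-u)_+],\qquad\ell_i:=\log(1+2\pi_i).$$
A *transition* is a pair $(i,k)$ of successive accepted iterations of the window. For such a pair, $g_k=g_{i+1}$, and (4) and (12) give
$$(I-U_k)h_k=h_i+e_i,\qquad\|e_i\|\le\beta(\|d_i\|+\|d_k\|).\tag{17}$$

**Lemma 3.5 (Positive curvature).** *The sum of $\ell_i$ over the accepted iterations of the window is $O(\Lambda)$.*

*Proof.* Let $\Pi$ be the spectral projector for the positive eigenvalues of $A$. For accepted $i$, put
$$P_i:=\|\Pi h_i\|+\varepsilon+\sum_{j\ge i}\|e_j\|,$$
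where the sum runs over the transitions starting at $i$ or later. This sum is at most $2\beta r\le\varepsilon$. Hence $\varepsilon\le P_i\le5\|h_i\|$.

For a transition $(i,k)$, we have $\|\Pi(I-U_k)h_k\|^2\ge\|\Pi h_k\|^2+2\pi_k\|h_k\|^2$. By (17) and $\|\Pi h_k\|\le\|h_k\|$,
$$P_i-P_k\ge\sqrt{\|\Pi h_k\|^2+2\pi_k\|h_k\|^2}-\|\Pi h_k\|\ge\big(\sqrt{1+2\pi_k}-1\big)\|h_k\|.$$
It follows that
$$P_i/P_k\ge1+\tfrac15\big(\sqrt{1+2\pi_k}-1\big)\ge(1+2\pi_k)^{1/10}.$$
Therefore $\sum_{k>k_0}\ell_k\le10\log(5\|h_{k_0}\|/\varepsilon)$. Finally, $\pi_{k_0}\le M/\mu_{k_0}$, and the claim follows from (14). ∎

We next show that a regular iteration can only be rejected by the descent test, and record what this says about the gradient.

**Lemma 3.6 (Rejected steps).** *Let $k$ be a regular rejected iteration of the window, and let $i$ be the last accepted iteration before it. Then $E_i[\psi(u\mu_i/\mu_k)]\le0.003$.*

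*Proof.* By (15), all singular values of $I+B_k/\mu_k$ are at least $\delta/8$. Hence (2) is solvable. Since $\|g_k\|\le2\|h_i\|$ and $\mu_k\ge\mu_i/2$, we get $\|d_k\|\le32r/\delta$. Consequently,
$$\omega(\|d_k\|)\le32\beta/\delta\le32\eta\mu_k.$$
If (3) held, then (7) and Lemma 3.2(a) would give $\mathrm{ared}_k>c_2\mathrm{pred}_k$, and the iteration would be accepted. So (6) fails, which yields
$$\|h_k\|\le(1+2p)\|g_k\|,\qquad\|h_k\|^2+g_k^{\mathsf T}h_k\le2p(1+2p)\|g_k\|^2.$$
Put $\tilde g:=(I-U_k)h_k$. By (4), (12) and (13), the vectors $\tilde g$, $g_k$ and $h_i$ differ by $O(\eta)\|h_i\|$. Thus
$$\tilde g^{\mathsf T}\psi(U_k)\tilde g\le\tilde g^{\mathsf T}\tau(U_k)\tilde g=\|h_k\|^2+\tilde g^{\mathsf T}h_k\le\big(2p(1+2p)+O(\eta)\big)\|h_i\|^2.$$
Since $|\psi|\le2$, replacing $\tilde g$ by $h_i$ on the left changes the value by $O(\eta)\|h_i\|^2$. The claim follows from $U_k=(\mu_i/\mu_k)U_i$ and $2p(1+2p)<0.0021$. ∎

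We can now introduce the potential. For accepted $i$, let
$$\Phi_i:=h_i^{\mathsf T}w(U_i)h_i,\qquad V_i:=\log\Phi_i-\tfrac{13}8\log\mu_i.$$
Note that $\|h_i\|^2\le\Phi_i\le10\|h_i\|^2$.

**Lemma 3.7 (Growth of the potential).** *There are constants $C_1,C_2$, depending only on $p$ and $\eta$, such that every transition $(i,k)$ satisfies*
$$k-i\le C_1(V_k-V_i)+C_2(J+\ell_i+\ell_k),\tag{18}$$
*where $J$ is the number of iterations among $i,\ldots,k$ that are not regular.*

*Proof.* Assume first that $J=0$ and $\pi_i\le\eta$. By Lemma 3.3, we may apply $E_i$ to (8)–(10) at the cost of an error $O(\eta)$.

If both $i+1$ and $i+2$ were rejected, then $\mu_{i+2}=s\mu_i$, and Lemma 3.6 would give $E_i[\psi(u/s)]\le0.003$. By (8) and (16), however, this average is at least $\frac1{12}-O(\eta)$. Hence either $k=i+1$ and $\mu_k=\mu_i/2$, or $k=i+2$ and $\mu_k=s\mu_i$.

Put $z:=(I-U_k)^{-1}h_i$. Since $i$ and $k$ are regular, (15) and (17) give $\|h_k-z\|\le4\eta(\|h_i\|+\|h_k\|)$. With $a:=\mu_k/\mu_i$, it follows that
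$$\Phi_k=\|h_i\|^2\,E_i\Big[\frac{w(u/a)}{(1-u/a)^2}\Big]+O(\eta)(\Phi_i+\Phi_k),\tag{19}$$
because the first term on the right equals $z^{\mathsf T}w(U_k)z$.

If $k=i+1$, then (6) holds at $k$, and so
$$\|h_i\|^2E_i[\tau(2u)]=\|z\|^2+h_i^{\mathsf T}z\ge-O(\eta)(\Phi_i+\Phi_k).$$
Combining this with (9), (16) and (19) gives $\Phi_k\ge\frac13\Phi_i-O(\eta)(\Phi_i+\Phi_k)$. Hence $\Phi_k\ge0.33\,\Phi_i$.

If $k=i+2$, then Lemma 3.6 for the iteration $i+1$ gives $E_i[\psi(2u)]\le0.003$. Combining this with (10), (16) and (19) gives $\Phi_k\ge0.985\,b\,\Phi_i-O(\eta)(\Phi_i+\Phi_k)$. Hence $\Phi_k\ge0.98\,b\,\Phi_i$.

Now $0.33\cdot2^{13/8}>1.01$ and $0.98\,b>1.01\,s^{13/8}$. By convexity, the second inequality only needs to be checked at $s=\frac32$ and $s=\frac52$, where $s^{13/8}<1.933$ and $s^{13/8}<4.433$, respectively. In both cases, therefore, $V_k-V_i\ge\log1.01$. This proves (18) with $C_1:=2/\log1.01$.

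It remains to treat transitions with $J\ge1$ or $\pi_i>\eta$. These satisfy
$$J+\ell_i\ge\log(1+2\eta).\tag{20}$$
By (16), $E_i[|u|]\le3+2\pi_i$. Let $l$ be a regular iteration strictly between $i$ and $k$. Lemma 3.6 and the inequality $\psi(u)\ge2-3|u|$ yield $\mu_l\le5(1+2\pi_i)\mu_i$. Since $\mu_l\ge3^{l-i-1}\mu_i/2$, we get $l-i\le4+\ell_i$. Consequently,
$$k-i\le5+J+\ell_i.\tag{21}$$
Next, (5), (6) and (13) give $2p\|g_k\|\le(3+\pi_k)\|h_k\|$. Since $\|g_k\|\ge\|h_i\|/2$ and $\mu_k\le5^{k-i}\mu_i$, we obtain
$$V_i-V_k\le\log(90/p^2)+2\ell_k+3(k-i).\tag{22}$$
By (20)–(22), the quantity $k-i+C_1(V_i-V_k)$ is at most a constant multiple of $J+\ell_i+\ell_k$. This is (18). ∎

The main upper bound now follows by summation.

**Theorem 3.8 (Upper bound).** *There are an integer $K$ and a constant $C$, depending only on $p,c_1,c_2$, with the following property. If Assumption 3.1 and (11) hold, then Algorithm 2.1 stops after at most*
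$$C\,(\nu+\Lambda)\Big(1+\frac\Delta{\varepsilon r}\Big)$$
*iterations. In particular, if $B_k=\nabla^2f(x_k)$, the Hessian is $L$-Lipschitz continuous and $\delta(K\nu)>0$, the number of iterations is at most*
$$C\,(\nu+\Lambda)\Big(1+\frac{\sqrt L\,\Delta}{\sqrt{\nu\,\delta(K\nu)}}\;\varepsilon^{-3/2}\Big).\tag{23}$$

*Proof.* Sum (18) over the transitions of a window. Each iteration belongs to at most two transitions, and $V_{k_1}-V_{k_0}=O(\Lambda)$ by (14). Lemmas 3.4 and 3.5 therefore give
$$T\le2C_2T/K+O(\nu+\Lambda).$$
Choose $K\ge\max\{4C_2,1/\eta\}$. Then every window has $O(\nu+\Lambda)$ iterations.

Now divide the iterations $0,\ldots,N-1$ into consecutive blocks, closing a block as soon as the total length of its accepted steps exceeds $r$. By Lemma 3.2(c), there are at most $1+\Delta/(c_1p\varepsilon r)$ blocks. All accepted iterations of a block, except possibly the last, lie in one window. This bounds $S$, and the last inequality of Lemma 3.2(c) bounds $N$. For (23), take $r=\sqrt{\nu\delta\varepsilon/L}$. ∎

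**Remark 3.9 (Other smoothness classes).** Let $\theta$ be irrational and $\nu$ fixed. For Hessians that are Hölder continuous with exponent $a\in(0,1]$, the choice $\omega(t)=Lt^a$ gives $O(\varepsilon^{-(2+a)/(1+a)}\log(1/\varepsilon))$ iterations. Up to the logarithm, this is the order of regularization methods tailored to the exponent $a$ [6]. The choice $\omega(t)=\omega_0+Lt$ shows that errors of size $\omega_0=O(\sqrt\varepsilon)$ in $B_k$ preserve the order $\varepsilon^{-3/2}\log(1/\varepsilon)$.

## 4 Worst-Case Examples

In this section, $B_k=\nabla^2f(x_k)$ and $\mu_0=1$. Let $N_n(\varepsilon)$ be the largest number of iterations of Algorithm 2.1 over all $f:\mathbb R^n\to\mathbb R$ and $x_0$ such that $\|\nabla^2f\|\le1$, the Hessian is $1$-Lipschitz continuous, and $\Delta\le1$. Adding unused variables shows that $N_n(\varepsilon)$ is nondecreasing in $n$. We assume throughout that $\varepsilon$ is below a threshold depending only on $p,c_1,c_2$.

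Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Both examples are built on the long slope
$$\varphi(t):=-2\varepsilon\int_0^t\chi(\xi-X)\,d\xi,\qquad X:=\frac1{8\varepsilon}.$$
We have $\varphi'(t)=-2\varepsilon$ for $t\le X+\frac12$, and $\varphi\ge-\frac14-2\varepsilon$. The second and third derivatives of $\varphi$ are $O(\varepsilon)$.

### 4.1 Resonance

The first example places negative eigenvalues exactly where the shifts will be. To turn prescribed eigenvalues along a line into an admissible function, we use the classical device of smoothing at the scale of the distance to that line.

**Lemma 4.1 (Extension).** *There is an absolute constant $\gamma\in(0,1]$ with the following property. Let $D$ be a $\gamma$-Lipschitz map from $\mathbb R$ to the symmetric $m\times m$ matrices, with $\|D\|\le\gamma$. Then there is $Q\in C^2(\mathbb R\times\mathbb R^m)$ such that $|Q|$, $\|\nabla^2Q\|$ and the Lipschitz constant of $\nabla^2Q$ are at most $\frac14$. Moreover, if $D$ is constant near $\bar t$, then $Q(t,y)=\frac12y^{\mathsf T}D(\bar t)y$ near $(\bar t,0)$.*

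*Proof.* Take a smooth probability density $\zeta$ supported in $[-1,1]$, and put
$$\tilde D(t,\rho):=\int D(t-\rho\xi)\zeta(\xi)\,d\xi,\qquad Q(t,y):=\tfrac12\chi(\|y\|)\,y^{\mathsf T}\tilde D(t,\|y\|)\,y.$$
For $\rho>0$ and $l=1,2,3$, the derivatives of $\tilde D$ of order $l$ have norm $O(\gamma\rho^{1-l})$. To see this, let one derivative fall on $D$ and the others on the rescaled kernel. The $l$-th derivative of $y\mapsto\|y\|$ has norm $O(\|y\|^{1-l})$, independently of $m$.

By the chain and product rules, all derivatives of $Q$ up to order three are $O(\gamma)$ for $y\ne0$. As $(t,y)\to(\bar t,0)$, the value, gradient and Hessian of $Q$ tend to $0$, $0$ and $\operatorname{diag}(0,D(\bar t))$. Hence $Q$ is $C^2$, and its Hessian is $O(\gamma)$-Lipschitz continuous. It remains to take $\gamma$ small. ∎

**Theorem 4.2 (Lower bound I).** *There is an absolute constant $c>0$ such that, for all integers $j\ge1$ and $n\ge2j+1$,*
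$$N_n(\varepsilon)\ge c\,\min\Big\{\varepsilon^{-2},\ \sqrt{j/\langle j\theta\rangle}\;\varepsilon^{-3/2}\Big\}.$$
*If $j\theta$ is an integer, then $N_n(\varepsilon)\ge c\,\varepsilon^{-2}$ holds already for $n\ge j+1$.*

*Proof.* Put $\lambda:=\frac\gamma5\min\{1,\sqrt{j\varepsilon/\langle j\theta\rangle}\}$, where the minimum is $1$ if $\langle j\theta\rangle=0$. We first prescribe a run, starting from $t_0=0$ and $\mu_0=1$:
$$(t_{k+1},\mu_{k+1}):=\begin{cases}(t_k+2\varepsilon/\mu_k,\ \mu_k/2)&\text{if }\mu_k>\lambda,\\(t_k,\ \sigma_2\mu_k)&\text{if }\mu_k\le\lambda.\end{cases}\tag{24}$$
With $N:=\lfloor\lambda X/(2\varepsilon)\rfloor$, we have $t_k\le X$ for all $k\le N$.

Let the second case of (24) occur for the $i$-th time at the position $T_i$. The shift is then $\frac\lambda22^{\xi_i}$, where $\xi_i\in(0,1]$ and $\xi_{i+1}\equiv\xi_i+\theta\pmod1$. The next shift lies in $(\lambda,5\lambda]$, so that $T_{i+1}-T_i\ge2\varepsilon/(5\lambda)$.

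We define a diagonal matrix $D(t)$ with two entries for each residue class modulo $j$. At the points $T_i$ with $i$ in this class, the two entries take the values
$$-\tfrac\lambda2\,2^{\langle\xi_i\rangle}\qquad\text{and}\qquad-\tfrac\lambda2\,2^{1-\langle\xi_i\rangle}.$$
One of them is the negative of the shift $\frac\lambda22^{\xi_i}$. From $T_i$ to $T_{i+j}$, each value changes by at most $\lambda\langle j\theta\rangle$. Linear interpolation, with constant continuation to the left, therefore has slope at most
$$\frac{5\lambda^2\langle j\theta\rangle}{2j\varepsilon}\le\frac\gamma2.$$
At the cost of doubling this bound, we make all entries constant near each of $t_0,\ldots,t_N$, keeping their values at these points and their range in $[-\lambda,-\lambda/2]$. If $j\theta$ is an integer, then $\xi_{i+j}=\xi_i$, and one constant entry for each class suffices.

Let $f(t,y):=\varphi(t)+Q(t,y)$, with $Q$ from Lemma 4.1. This function is admissible in the definition of $N_n(\varepsilon)$. Start at $(0,y_0)$, where all components of $y_0$ are nonzero and sufficiently small. We show by induction that the first $N$ iterations follow (24), and that all components of $y_k$ remain nonzero.

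If $\mu_k>\lambda$, then $D(t_k)+\mu_kI$ is positive definite, and the trial point is
$$\big(t_{k+1},\ \mu_k(D(t_k)+\mu_kI)^{-1}y_k\big).$$
As $y_0\to0$, the three numbers $\mathrm{ared}_k$, $\mathrm{pred}_k$ and $\|g_k\|\|d_k\|$ tend to $4\varepsilon^2/\mu_k$. So the step is accepted and the shift is halved. Only finitely many smallness conditions on $y_0$ arise in this way.

If $\mu_k\le\lambda$, then one diagonal entry of $D(t_k)+\mu_kI$ vanishes, while the corresponding component of the gradient does not. Hence (2) has no solution, and the iteration is rejected.

Thus $\|g_k\|\ge2\varepsilon$ for all $k\le N$, and $N_n(\varepsilon)\ge N+1\ge\lambda/(16\varepsilon^2)$. ∎

**Remark 4.3 (Safeguards).** Two common safeguards restore the order $\varepsilon^{-2}$ for every $\sigma_2$. The first is to reject an iteration whenever $B_k+\mu_kI$ is not positive definite. In that case, the scalar choice $D\equiv-\lambda$ with $\lambda=\gamma/5$ produces the run (24) in the plane. Accepting steps from indefinite systems is therefore essential for Theorem 3.8. The second is a fixed positive lower bound on $\mu_k$, as used in the experiments of [10]. It limits the steps on the function $\varphi$ to length $O(\varepsilon)$.

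### 4.2 The Logarithmic Factor

The second example is a valley whose floor moves sideways whenever the steps have become long. The descent test then forces the shift back to a constant level.

**Theorem 4.4 (Lower bound II).** *There is $c>0$, depending only on $p$, such that $N_2(\varepsilon)\ge c\,\varepsilon^{-3/2}\log(1/\varepsilon)$.*

*Proof.* Put $Z:=8\varepsilon/p$ and $R:=C_0\sqrt Z$, where $C_0$ is a large absolute constant. Consider
$$f(t,y):=\varphi(t)+\tfrac14y^2-v(t)\,y\,\chi(|y|/R),\qquad x_0:=(0,0).$$
The function $v$ is initially zero. It is locally constant with values in $\{0,Z\}$, except on disjoint intervals of length $R/2$, where it *switches* to the other value by means of a rescaled copy of $\chi$. The derivatives of order $l\le3$ of the last term of $f$ are $O(ZR^{1-l})$. Hence $f$ is admissible, wherever the switches are placed.

We place them inductively, as long as $t_k\le X$. Whenever a trial step passes (3) and its first component is at least $R$, we put one switch strictly between $t_k$ and the first coordinate of the trial point. We shall see that every step passing (3) is accepted. A new switch therefore does not affect earlier iterations.

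Suppose inductively that $y_k\in[0,2Z]$, and note that $2Z<R/2$. At $x_k$, the Hessian is then $\operatorname{diag}(0,\frac12)$, and
$$g_k=(-2\varepsilon,a_k),\qquad h_k=(-2\varepsilon,q_ka_k),\qquad a_k:=\tfrac12y_k-v(t_k),\qquad q_k:=\frac{\mu_k}{\mu_k+1/2}.$$
Here $|a_k|\le Z$. The second coordinate of the trial point is a convex combination of $y_k$ and $2v(t_k)$, so it lies in $[0,2Z]$ again.

Without a switch, $\mathrm{ared}_k=\mathrm{pred}_k$. With a switch, $|\mathrm{ared}_k-\mathrm{pred}_k|\le2Z^2$, while $\mathrm{pred}_k\ge2\varepsilon R$. For small $\varepsilon$, every step passing (3) is thus accepted and halves the shift.

The descent test (6) takes the form
$$8\varepsilon^2+(q_k^2+q_k)a_k^2>2p\sqrt{4\varepsilon^2+a_k^2}\,\sqrt{4\varepsilon^2+q_k^2a_k^2}.$$
It holds if $|a_k|\le\varepsilon$. It also holds if $\mu_k\ge1$, which implies that $\mu_k\le5$ and $q_k\le\frac{10}{11}$ at all times. It fails if $|a_k|\ge Z/2$ and $\mu_k\le p^2/32$, since the left side is then at most $8\varepsilon^2+4\mu_kZ^2\le16\varepsilon^2$, and the right side is at least $2pZ\varepsilon=16\varepsilon^2$.

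A step that crosses a switch has $\mu_k\le2\varepsilon/R=O(\sqrt\varepsilon)$. It leads to $|a_{k+1}|\ge(1-q_k)Z\ge Z/2$. The following iterations are therefore rejected until the shift exceeds $p^2/32$. Before the next switch, the shift must return to $2\varepsilon/R$ or below. This takes at least
$$\log_2\frac{p^2R}{64\varepsilon}=\Omega(\log(1/\varepsilon))$$
iterations.

It remains to count the switches. After a switch, a number of accepted steps depending only on $p$ brings $|a_k|$ below $\varepsilon$. During these steps the shift is bounded below in terms of $p$, so they advance $t$ by $O(\varepsilon)$. From then on, all steps are accepted, and their first components double until one reaches $R$. These steps advance $t$ by less than $4R$. The same bound holds before the first switch.

Hence at least $X/(5R)-1=\Omega(\varepsilon^{-3/2})$ switches are crossed while $t_k\le X$. Since $\|g_k\|\ge2\varepsilon$ during this time, the proof is complete. ∎

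### 4.3 Exact Complexity

We can now match the upper and lower bounds. Recall that $\theta$ is *badly approximable* if there is $\kappa>0$ with $\langle j\theta\rangle\ge\kappa/j$ for all $j\ge1$. Every quadratic irrational has this property.

**Theorem 4.5 (Worst-case complexity).** *Let $\theta=\log_2\sigma_2$.*

*(a) If $\theta$ is rational with denominator $j$, then $N_n(\varepsilon)=\Theta(\varepsilon^{-2})$ for all $n\ge j+1$.*

*(b) If $\theta$ is irrational, then $N_n(\varepsilon)=\Theta(\varepsilon^{-3/2}\log(1/\varepsilon))$ for each fixed $n\ge2$.*

*(c) If $\theta$ is badly approximable, then, with constants independent of $n\ge2$ and $\varepsilon$,*
$$N_n(\varepsilon)=\Theta\big(\min\{\varepsilon^{-2},\ (n+\log(1/\varepsilon))\,\varepsilon^{-3/2}\}\big).$$

*(d) If $\sigma_2\in\{3,5\}$, then $N_n(\varepsilon)=O(n^a\varepsilon^{-3/2}\log(1/\varepsilon))$ for an absolute constant $a$.*

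*Proof.* Part (a) follows from Lemma 3.2(c) and Theorem 4.2. Part (b) follows from (23) with $\nu=n$ and from Theorem 4.4.

In (c), we have $n\,\delta(Kn)\ge\kappa/K$. The upper bound therefore follows from (23) and Lemma 3.2(c). For the lower bound, let $n\ge3$ and $m:=\lfloor(n-1)/2\rfloor$. By Dirichlet's theorem, there is $1\le j\le m$ with $\langle j\theta\rangle\le1/(m+1)$. Then $j\ge\kappa(m+1)$, so that $j/\langle j\theta\rangle\ge\kappa n^2/4$. Now combine Theorems 4.2 and 4.4. For $n=2$, Theorem 4.4 suffices.

For (d), we use Baker's theorem on linear forms in logarithms [2, Theorem 3.1]. For $\sigma_2\in\{3,5\}$, it provides $\kappa,a'>0$ such that $|j\log\sigma_2-l\log2|\ge\kappa j^{-a'}$ for all integers $j\ge1$ and $l$. Hence $1/\delta(Kn)$ is bounded by a polynomial in $n$, and (23) applies. ∎

## 5 Final Remarks

The descent test of [10] was introduced to secure global convergence when the regularized matrix may be indefinite. With accurate Hessians and incommensurable update factors, it also yields a complexity within a logarithm of $\varepsilon^{-3/2}$. Replacing $\sigma_2=4$ by $3$ or $5$ is enough, and it does not change the cost of an iteration.

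These are worst-case statements in exact arithmetic. The examples of Section 4.1 use exactly singular systems, so they do not predict a difference on typical problems. Unlike the bound for cubic regularization, our bound depends on the dimension, and Theorem 4.2 shows that this is unavoidable for this method. It gives no improvement for limited memory matrices that do not approximate the Hessian in norm.

We have proved the upper bound only for $\sigma_1=1/2$, $\sigma_2\in[3,5]$ and $p\le10^{-3}$. The restriction comes from the weight in Lemma 3.3, and we do not know the full set of parameters for which the dichotomy holds. It would also be interesting to know how much a random choice of $\sigma_2$ at each rejection can reduce the dependence on the dimension.
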